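# On Learning Incomplete Automata by Trial and Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentilini recently proved that her algorithm DFA_Learn finds the minimum, possibly incomplete, DFA of a regular language with polynomially many membership and equivalence queries, without knowing the alphabet. We give a short proof based on one operation: a wrong transition is sent to a state it has not yet tried, or to a new state if it has tried them all. If the target has $n$ states and $m$ transitions, this can happen at most $mn$ times. The bound applies to every execution of DFA_Learn, and also to a learner that merely increments one entry of its transition table after each counterexample.

**Keywords**

Active Learning, Partial Automata, Myhill–Nerode Equivalence

## 1. Introduction

In active automata learning, an algorithm must identify an unknown regular language $L$ by questioning a teacher. Angluin's $L^*$ [1] does so with polynomially many membership and equivalence queries, and it is the basis of much work on inferring models of black-box systems [2]. Its hypotheses are complete DFAs over a known alphabet.

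Fernando, Rubin and Gopinath [3] use an additional prefix oracle to avoid exploring words that have no extension in $L$. Gentilini [4, Theorem 5] showed that incomplete automata can be learned directly from the standard teacher. Her learner DFA_Learn returns the minimum DFA that accepts $L$ and reads exactly its prefixes. It never creates a sink, and it discovers the alphabet as it goes. Her proof distinguishes *must* edges from *may* edges, sorts counterexamples into three cases, carries three invariants through the main loop, and counts three kinds of progress.

If any learner will do, the shortest earlier route we know is to run the Rivest–Schapire version of $L^*$ [5], as presented by Worrell [6], and delete the sink. (One can also build partiality into the observation table, using [7].) That argument maintains a set of test words, a separation invariant and a procedure that restores closedness, in addition to a lemma on counterexamples. An unknown alphabet requires a further layer, such as restarting when it grows (cf. [8, Section 6]). This route also says nothing about DFA_Learn.

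Of that machinery, our proof keeps only the lemma on counterexamples. It has no test words, no closedness condition, no trimming, and no separate treatment of new letters. One observation takes their place: *a transition gives up a target only when that target is wrong*. If "undefined" counts as the first target of every transition, this observation shows that the states are inequivalent, that states and transitions all correspond to prefixes of $L$, and that the learner stops. It bounds the number of counterexamples by $mn$, where [4] obtains $O(|\Sigma|n^2)$.

The ingredients have precedents. Discarding targets one counterexample at a time is Gentilini's idea, and Lemma 1 is the argument of Rivest and Schapire. A formal dead state appears in Angluin's earlier work [9]. Trying the existing states in order before creating a new one is how Bohn and Löding [10] reformulate the passive learner RPNI of Oncina and García. Refuted identifications are counted in the analysis of $L^{\#}$ [11], and a bound of $|\Sigma|n^2$ is known for learning from smallest counterexamples [12]. Our contribution is the reduction to a single operation and its analysis in Lemma 3.

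Section 2 fixes notation and Section 3 describes the learner. Section 4 proves the bound and applies it to DFA_Learn. Section 5, which the proof does not use, discusses the number of queries, and Section 6 concludes.

## 2. Preliminaries

A DFA over $\Sigma$ has a partial transition function. It *reads* a word if it has a run on it, and it rejects every word that it does not read.

Fix a regular language $L\subseteq\Sigma^*$, and let $\mathsf{Prefs}(L)$ be the set of prefixes of its words. The *residual* of a word $u$ is $u^{-1}L=\{v\mid uv\in L\}$. We write $u\equiv_L v$ if $u^{-1}L=v^{-1}L$, and $u=_L v$ if both words or neither belong to $L$.

A *membership query* asks whether a word is in $L$. An *equivalence query* submits a DFA $\mathcal A$. The teacher either confirms that $L(\mathcal A)=L$ or returns a *counterexample*, a word in exactly one of the two languages. Let $\ell\ge1$ bound the length of the counterexamples.

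If $L=\emptyset$, both learners below succeed with their first hypothesis, a single rejecting state without transitions. We assume from now on that $L\ne\emptyset$.

The states of the canonical automaton $\mathcal A_L$ are the nonempty residuals. Its initial state is $L$, its final states are those containing $\epsilon$, and it has a transition $R\xrightarrow{a}a^{-1}R$ whenever $a^{-1}R\neq\emptyset$. It accepts $L$ and reads exactly $\mathsf{Prefs}(L)$. Let $n$ be its number of states and $m$ its number of transitions.

We use the Myhill–Nerode theorem in the following form: *a DFA that accepts $L$ and has at most $n$ states is isomorphic to $\mathcal A_L$.* Indeed, the state reached on $u\in\mathsf{Prefs}(L)$ accepts $u^{-1}L$. So the languages of the states are precisely the $n$ nonempty residuals, each occurring once, and this determines the transitions and the final states.

## 3. Learning Incomplete Automata by Trial and Error

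Let $\bot$ be a symbol outside $\Sigma$. No word starting with $\bot$ belongs to $L$, and no query is needed to know this. Thus $\bot^{-1}L=\emptyset$, and

$$x\not\equiv_L\bot\iff x\in\mathsf{Prefs}(L).$$

The learner keeps a finite set of states $Q\subseteq\Sigma^*$ and a table $\delta:Q\times\Sigma\to Q\cup\{\bot\}$. Initially $Q=\{\epsilon\}$. Every entry $(u,a)$ starts with the value $\bot$. Only entries with other values are stored, so $\Sigma$ need not be known.

The *hypothesis* $\mathcal A$ has initial state $\epsilon$, final states $Q\cap L$, and a transition $u\xrightarrow{a}\delta(u,a)$ whenever $\delta(u,a)\ne\bot$. Determining the final states costs one membership query per state.

Call the entry $(u,a)$ *wrong* if $ua\not\equiv_L\delta(u,a)$. There is one way to change the table.

> **Move.** Take a wrong entry $(u,a)$ and give it a value in $Q$ that it has never had. If there is none, add $ua$ to $Q$ and give it the value $ua$.

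**Algorithm 1: Trial_Learn**

```
1  Q ← {ε}, with all entries equal to ⊥
2  while the equivalence query on A returns a counterexample w do
3      use w to find a wrong entry            // Lemma 1
4      move that entry
5  return A
```

The history of an entry need not be stored. Number $\bot$ as $0$ and the states as $1,2,\dots$ in order of creation, and always choose the oldest untried state. A move is then

$$\delta(u,a)\leftarrow\delta(u,a)+1,$$

where a number not yet in use is assigned to the new state $ua$. We call this the *counter version* of Algorithm 1.

### 3.1. Counterexample Processing

**Lemma 1 (after [5]).** *Given a counterexample $w$, a wrong entry can be found with at most $\lceil\log_2|w|\rceil$ membership queries.*

*Proof.* Let $w=a_1\cdots a_k$. Put $q_0=\epsilon$ and $q_i=\delta(q_{i-1},a_i)$, with the convention $\delta(\bot,a)=\bot$, and let

$$w_i=q_i\,a_{i+1}\cdots a_k\qquad(0\le i\le k).$$

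Then $w_0=w$, whereas $w_k=q_k$ is in $L$ exactly when $\mathcal A$ accepts $w$. So $w_0\ne_L w_k$, and we know which of the two is in $L$. In particular $k\geq 1$, and binary search finds an $i$ with $w_{i-1}\ne_L w_i$. Here $q_{i-1}\ne\bot$, since otherwise both words would start with $\bot$. The suffix $a_{i+1}\cdots a_k$ shows that $q_{i-1}a_i\not\equiv_L q_i$, so the entry $(q_{i-1},a_i)$ is wrong. □

**Example 2.** The following is an execution of the counter version on $L=(ab)^*c^*$, the language used as an example in [4].

| Counterexample | Wrong entry | Move |
|---|---|---|
| $ab$ | $(\epsilon,a)$ | from $\bot$ to $\epsilon$ |
| $a$ | $(\epsilon,a)$ | from $\epsilon$ to the new state $a$ |
| $ab$ | $(a,b)$ | from $\bot$ to $\epsilon$ |
| $c$ | $(\epsilon,c)$ | from $\bot$ to $\epsilon$ |
| $cab$ | $(\epsilon,c)$ | from $\epsilon$ to $a$ |
| $c$ | $(\epsilon,c)$ | from $a$ to the new state $c$ |
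| $cc$ | $(c,c)$ | from $\bot$ to $\epsilon$ |
| $ccab$ | $(c,c)$ | from $\epsilon$ to $a$ |
| $cc$ | $(c,c)$ | from $a$ to $c$ |

## 4. Correctness and Complexity

**Lemma 3.** *Any sequence of moves from the initial table keeps $|Q|\le n$ and has length at most $mn$.*

*Proof.* Only wrong entries move, so

$$ua\text{ is inequivalent to every value that the entry }(u,a)\text{ has given up.}\tag{$*$}$$

The first value given up is $\bot$. Hence $ua\in\mathsf{Prefs}(L)$ for every entry $(u,a)$ that moves. When $ua$ becomes a state, its entry has given up all earlier states. Hence the states are pairwise inequivalent words of $\mathsf{Prefs}(L)$.

Therefore $u\mapsto u^{-1}L$ sends distinct states to distinct states of $\mathcal A_L$, and it sends distinct entries $(u,a)$ that move to distinct transitions $u^{-1}L\xrightarrow{a}(ua)^{-1}L$ of $\mathcal A_L$. So $|Q|\le n$, and at most $m$ entries ever move. Each moves at most $n$ times, since it receives a different state every time. □

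**Theorem 4.** *A learner that starts from the initial table and answers each counterexample with one or more moves returns $\mathcal A_L$, up to isomorphism, after at most $mn+1$ equivalence queries. Algorithm 1 does so with at most $n+mn\lceil\log_2\ell\rceil$ membership queries.*

*Proof.* By Lemma 3 there are at most $mn$ counterexamples. The last hypothesis accepts $L$ and has at most $n$ states, so it is isomorphic to $\mathcal A_L$. Algorithm 1 asks one membership query per state and, by Lemma 1, at most $\lceil\log_2\ell\rceil$ per counterexample. □

This completes the proof that minimum incomplete automata over an unknown alphabet can be learned with polynomially many standard queries. The proof of Lemma 3 also gives the guarantee of [4] on intermediate hypotheses: each state $u$, and the word $ua$ for each transition $u\xrightarrow{a}z$, is in $\mathsf{Prefs}(L)$.

### 4.1. The Learner DFA_Learn

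Gentilini states her theorem for a particular algorithm. To obtain that statement, it remains to check that her algorithm makes only moves.

DFA_Learn has the same initial hypothesis, the same rule for final states and the same main loop as Algorithm 1. It keeps a set of *forbidden* targets for each entry, initially empty. In our notation, it processes a counterexample $w$ as follows.

Write $w=uav$, where $u$ is the longest prefix of $w$ in $Q$ and $a$ is a letter. Let $z$ be the state reached on $ua$, or $\bot$ if $ua$ is not read.

1. If $z=\bot$, set $\delta(u,a)$ to any state.
2. If $z\ne\bot$ and $uav=_L zv$, start again with $zv$ in place of $w$.
3. Otherwise, forbid $z$ for $(u,a)$, and set $\delta(u,a)$ to any state $x$ that is not forbidden for $(u,a)$ and satisfies $x=_L ua$. If there is none, add $ua$ to $Q$ and set $\delta(u,a)=ua$.

**Theorem 5 ([4, Theorem 5], with explicit bounds).** *Whatever choices it and the teacher make, DFA_Learn returns the minimum DFA $\mathcal A_L$ accepting $L$ and reading $\mathsf{Prefs}(L)$. It asks at most $mn+1$ equivalence queries and at most $1+2mn(\ell+1)$ membership queries.*

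*Proof.* Suppose that the current table was obtained by moves. We show that processing $w$ amounts to one or more further moves, so that Theorem 4 applies.

A state $pb$ is created together with the value $\delta(p,b)=pb$, which is not wrong and so never changes. Hence reading a word of $Q$ leads to that same state, and no word of $Q$ is a counterexample. It follows that the factorization $w=uav$ exists and that $z=\delta(u,a)$.

In case 1, $\mathcal A$ rejects $w$, so $w\in L$. The entry $(u,a)$ is therefore wrong, and it makes its first move.

In case 2, neither $\mathcal A$ nor $L$ distinguishes $zv$ from $uav$, so $zv$ is again a counterexample. The part after its longest prefix in $Q$ is shorter than $av$. Thus case 1 or case 3 is reached within $|w|$ passes.

In case 3, the entry is wrong, and its forbidden targets are exactly the states it has had as values. Redirecting it to $x$ is therefore a move. If no $x$ qualifies, every untried state $y$ satisfies $y\ne_L ua$ and would be a wrong value too. Moving the entry through these states, and then to the new state $ua$, produces the same table as DFA_Learn. Since now $ua\in Q$, this entry is never selected again.

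Finally, there is one initial membership query. Each counterexample costs at most two queries per pass and at most two for $ua$, since the membership of existing states is already known. □

## 5. On the Number of Queries

**Equivalence Queries.** In the counter version, the number of counterexamples equals the sum of the entries of the final table. In Example 2 this is $2+1+3+3=9$. For $L=a^{n-1}\Sigma^*$ we have $m=n-1+|\Sigma|$, and the sum is $(2+\dots+n)+n|\Sigma|\ge mn/2$. So Lemma 3 is tight up to a factor of two. The simplicity of Algorithm 1 thus has a price: over a known alphabet, $L^*$ needs only $O(n)$ equivalence queries.

Remembering suffixes, as in [5] and [4, Section 5], lowers our bound to $m+n$. Let $T$ be the set of suffixes found by Lemma 1. Before each equivalence query, as long as some entry $(u,a)$ with value $z\neq\bot$ satisfies $uat\ne_L zt$ for some $t\in T$, move it. Every move is now witnessed by a word of $T$, so $T$ separates any two states.

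Suppose a counterexample exposes an entry $(u,a)$ with value $z\ne\bot$. Until then $ua$ agreed with $z$ on $T$, so $T$ already separates $ua$ from all other states. The new suffix separates it from $z$ as well, so a state must be created before the next equivalence query. Each counterexample therefore adds a transition or a state, and there are at most $m+n-1$ counterexamples.

**Membership Queries.** Each new state extends an earlier one by a letter, so states have length less than $n$. Algorithm 1 therefore queries only words of length less than $n+\ell$, and it runs in polynomial time. None of the query bounds depends on letters that do not occur in $L$.

## 6. Conclusions

Polynomial learnability of incomplete automata follows from two facts: a counterexample exposes a wrong entry, and at most $mn$ moves are possible. The second fact is independent of how wrong entries are found and of the order in which targets are tried. For this reason the same count covers the counter learner, DFA_Learn and the variant of Section 5.

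## Declaration on Generative AI

This note was written by an AI system.
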